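# Dimension-Free Student-Teacher Learning from Clean Inputs to Noisy Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature-based student-teacher learning, a student is trained on noisy inputs together with the hidden features that a teacher extracts from the clean inputs. Hong, Mao, Lin and Chan proved that, for a linear teacher with well-decomposed features, the number of examples needed does not grow with the teacher's size. We establish this principle for arbitrary nonlinear functions of correlated features, and we determine its rate.

Let the $m$ hidden features form an unknown Markov random field of bounded degree, at any fixed positive temperature. Let the noise be local and identifiable, and let the teacher's remaining layers compute any function of the features. With $N$ examples, a student can predict as well as the Bayes rule that knows the distribution but loses a random $C/N$ fraction of the input. The constant $C$ depends neither on $m$ nor on the function. For every such teacher with binary features, there is an extension of the problem on which the fraction $1/N$ cannot be improved. If the noise law is also unknown, $O(\log m)$ examples suffice. In contrast, a maximum-likelihood plug-in student can need $\Omega(\sqrt m)$ examples, and a student that sees only labels can need $\Omega(m)$.

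## 1. Introduction

### 1.1 How many examples does a student need?

Suppose that a teacher network solves a task on clean images, and a student must solve it on noisy images. Copying the teacher is not enough. The best prediction from a noisy image averages the teacher's output over all clean images that could have produced it. This average depends on the data distribution, which the student has to learn.

Hong, Mao, Lin and Chan [1] asked when the teacher's hidden features help, and how well the student can then generalize. Their Theorem 3 treats a sparse linear teacher on inputs with identity covariance. If each feature involves $g$ of the $d_x$ input coordinates, about $g^2\log d_x$ examples bring the student within a constant factor of the optimal error. The number of features does not enter this bound.

The proof uses linearity to add up the errors of separate features. A nonlinear teacher can amplify many small errors into a large one, and correlated features can spread an error across the whole image. Moreover, with far fewer than $m$ examples the feature distribution cannot be estimated in total variation. So we ask: *Is the sample complexity still independent of the teacher's size? Can the student approach the Bayes risk itself?*

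Our findings are as follows.

> - The number of examples **need not grow with the teacher**. Having only $N$ examples costs as much as erasing a $\Theta(1/N)$ fraction of the test input.
> - The student should **not plug in the fitted model**. A small correction that depends on the test input repairs it.
> - The features must be **shown** during training and must be **readable** through the noise.

### 1.2 Related works

Theoretical work on distillation includes privileged information [2] and supervision by the teacher's outputs [3, 4]. For hidden features and noisy inputs, our starting point is [1].

Three works on graphical models are closest to our results. First, Wainwright [5] studies the same pipeline: fit a Markov random field on clean samples, then predict from a new noisy observation. His concern is approximate inference. Second, Devroye, Mehrabian and Reddad [6] show that learning an Ising model in total variation takes a number of samples proportional to the number of vertices and edges. Any analysis that first learns the distribution in this sense therefore needs $N=\Omega(m)$. Third, Bresler and Karzand [7], sharpened in [8], use $O(\log m)$ samples to learn posteriors of tree Ising models given a *few* variables. We condition on all $m$ noisy variables, predict an arbitrary global function, and allow any bounded-degree graph. We know of no earlier bound in this generality with $N=o(m)$.

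Several of our tools are borrowed:

- the factorization of Brook [9] and the coding scheme of Besag [10];
- counting the test point among the training points, as in Venn prediction [11];
- hiding an extra point in a sample, as in sample amplification [12];
- unbiased channel inversion, as in universal denoising [13];
- comparing channels one coordinate at a time [14].

The new step is to simulate a statistic that contains the test point's hidden features, without seeing those features and without increasing the risk.

### 1.3 Scope and limitations

We study how well a student can generalize, and do not analyze gradient descent on the feature loss. Our features take finitely many values and their dependence graph is known, so our results do not formally contain the LASSO theorem of [1]. The constants are exponential in the degree. The student of Theorem 1 is explicit but not efficient. The student of Theorem 4 needs one posterior computation, which is efficient on trees but can be hard on general graphs.

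## 2. Background

We cut the teacher at a hidden layer. On a clean input, this layer takes a value $H=(H_1,\dots,H_m)\in\{0,\dots,q-1\}^m$. The label is $Y=F(H)$, where the *head* $F$ is an arbitrary real function. As in [1, Section 5.1], the student is given the head. The noisy input is $Z=(Z_1,\dots,Z_m)$.

> **Assumption 1 (local dependence).** The unknown law $P$ of $H$ is a strictly positive Markov random field on a known graph in which every site has fewer than $k$ neighbors. Moreover, $P(H_j=a\mid H_{-j})\ge b>0$ for all $j$ and $a$.
>
> **Assumption 2 (local noise).** Given $H$, the $Z_j$ are independent, with laws $W_j(\cdot\mid H_j)$.
>
> **Assumption 3 (readable features).** There are functions $\psi_{j,a}$, bounded by $B$ in absolute value, such that $\mathbb E[\psi_{j,a}(Z_j)\mid H_j]=\mathbf 1\{H_j=a\}$.

Assumption 1 requires no decay of correlations. Assumption 3 holds for some $B$ whenever the laws $W_j(\cdot\mid a)$ are linearly independent. To see this, take the minimizer $s_a(z)=\mathbb P(H_j=a\mid Z_j=z)$ of the squared feature loss. The matrix $\mathbb E[s_a(Z_j)\mid H_j=a']$ is a nonsingular Gram matrix times a positive diagonal matrix, and applying its inverse to $s$ gives $\psi$.

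We consider two cases.

- **Known noise.** The student knows the $W_j$, and $Z_j$ may take values in any space. For example, $H$ is a quantized image and $Z$ is its Gaussian or photon-limited version.
- **Unknown noise.** The student knows neither $W_j$ nor $\psi$. Here $Z_j$ lies in a known set of $q'$ values, and $W_j(z\mid a)\ge b$. For example, $H_j$ is the token that an unknown encoder assigns to patch $j$, and $Z_j$ is the noisy patch.

The student trains on $N$ independent copies of $(H,Z)$, and then predicts $\widehat Y$ from a fresh $Z$ alone. Its risk is $R_N=\mathbb E(\widehat Y-Y)^2$, averaged over all randomness.

Let $Z^\Delta$ be obtained by erasing each $Z_j$ independently with probability $\Delta$. Our benchmark is
$$R^*(\Delta)=\mathbb E\big(Y-\mathbb E[Y\mid Z^\Delta]\big)^2 .$$
Thus $R^*(0)$ is the Bayes risk. The letter $C$ denotes constants that depend only on $k,q,b,B$, and on $q'$ when the noise is unknown. The student knows these parameters.

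## 3. Message I: The number of examples need not grow with the teacher

> **Message I**: A student with $N$ examples is as good as a Bayes predictor that loses a $\Theta(1/N)$ fraction of its input.
> - Section 3.1: The fraction $C/N$ suffices for every teacher (Theorem 1).
> - Section 3.2: A fraction of order $1/N$ is necessary (Theorem 2).

### 3.1 The upper bound

**Theorem 1.** *Under Assumptions 1–3, there are a constant $C$ and a student such that the following holds for every $m$, every graph, every $P$, every head $F$, and every $N\ge C$.*

*(a) With known noise,*
$$R_N\le R^*(C/N).$$

*(b) With unknown noise,*
$$R_N\le R^*(C/N)+C\|F\|_\infty^2\,m\,e^{-N/C}.$$

*Proof.* See supplementary materials.

**Corollary 1.** *With known noise, this student has the following guarantees.*

*(a) Suppose that the features are independent, and that the squared maximal correlation of each pair $(H_j,Z_j)$ is at most $\eta<1$. Then*
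$$R_N\le\Big(1+\frac{C\eta}{(1-\eta)N}\Big)R^*(0).$$

*(b) Let $Z_j=H_j/(q-1)+\epsilon_j$, where $\epsilon_j\sim\mathcal N(0,s)$ and $s\in[s_0,s_1]\subset(0,\infty)$. Let $R_{\rm Bayes}(s)$ be the Bayes risk. There is $C'=C'(k,q,b,s_0,s_1)$ such that, for $N\ge C'$,*
$$R_N(s)\le R_{\rm Bayes}\Big(s+\frac{C'}N\Big),\qquad \int_{s_0}^{s_1}\big(R_N(s)-R_{\rm Bayes}(s)\big)\,ds\le\frac{C'\operatorname{Var}Y}{N}.$$

*(c) Suppose instead that $Y$ is any label on which the teacher has clean test error $\mathbb E(Y-F(H))^2=E_t$. Measure both risks against $Y$. Then $\sqrt{R_N}\le\sqrt{R^*(C/N)}+2\sqrt{E_t}$.*

**Interpreting the theorem.** Part (a) of Theorem 1 has no dependence on $m$, not even a logarithmic one. When $N$ is fixed and $m$ grows, a positive fraction of the local patterns may never appear in training, and the guarantee still holds. The depth, size and Lipschitz constant of the head also play no role.

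The idea is easiest to see for independent bits with unknown means $\theta_j$. Suppose that we were told $K_j+H_j$, where $K_j\sim\mathrm{Bin}(n,\theta_j)$ counts the ones in $n$ training examples and $H_j$ is the *test* feature. By exchangeability, $H_j$ then equals one with probability $(K_j+H_j)/(n+1)$, whatever $\theta_j$ is. Exact Bayesian inference would require no knowledge of $\theta$.

The student cannot form this count. However, the count carries only about $1/n$ units of information about $H_j$. We show that this much information can be taken from the noisy test input.

### 3.2 The lower bound

Take any known-noise problem with features $H_j\in\{\pm1\}$ that satisfies Assumptions 1–3. Suppose that the noise is nondegenerate: the two laws $W_j(\cdot\mid\pm1)$ have total variation distance at most $1-\omega$, where $\omega>0$.

We extend the problem by $m$ features that the head ignores:
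$$U_j=\xi_j\zeta_jH_j. \tag{1}$$
Here $\xi\in\{\pm1\}^m$ is unknown, and the $\zeta_j$ are independent random signs with mean $\gamma$, drawn afresh for each example. The student sees $U_j$ without noise. For $\gamma\le1/2$, the extended problem satisfies our assumptions with $k+1$ and $b/3$. Its curve $R^*$ does not depend on $\xi$.

**Theorem 2.** *Let $\gamma^2=1/(16N)$. For every such problem, every head and every student, some choice of $\xi$ gives*
$$R_N\ge R^*\Big(\frac{b^2\omega^2}{16N}\Big)$$
*in the extended problem.*

*Proof.* See supplementary materials.

The curve $R^*$ can be flat for one teacher and steep for another. In both cases, a finite sample moves the student along this curve by order $1/N$.

## 4. Message II: Do not plug in the fitted model

A natural student fits $P$ by maximum likelihood and applies the Bayes rule of the fitted model. Each local posterior then has a bias of order $1/N$, and $m$ such biases can add up.

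> **Message II**: Correct the fitted model using the test input.
> - Section 4.1: The plug-in student can need $\Omega(\sqrt m)$ examples (Theorem 3).
> - Section 4.2: A corrected student needs $O(\log m)$ examples, for any bounded loss (Theorem 4).

### 4.1 Failure of the plug-in student

**Theorem 3.** *Let the $H_j$ be independent fair bits, and let $Y=m^{-1/2}\sum_jH_j$. Let $Z_j$ be $H_j$ times an independent fair bit. Consider the student that knows the noise, fits each $P(H_j=1)$ by its empirical frequency, and outputs the resulting posterior mean of $Y$. Then*
$$R_N-R^*(0)\ge \frac{m}{500N^2}.$$

*Proof.* See supplementary materials.

On the same problem, Corollary 1(a) gives excess risk $O(1/N)$.

### 4.2 A student that performs one posterior computation

Let $Z_j$ be $\mathcal N(\lambda_{H_j},\sigma^2)$ or $\mathrm{Poisson}(\lambda_{H_j})$, with known distinct levels $\lambda_a$. Fix $\Delta\in(0,1)$. Let $Z'$ be the same observation at a fraction $1-\Delta$ of the exposure. That is, $Z'$ has variance $\sigma^2/(1-\Delta)$ in the Gaussian case, and means $(1-\Delta)\lambda_a$ in the Poisson case.

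**Theorem 4.** *Under Assumptions 1 and 2, there is a student that works as follows. Using $O(mN)$ arithmetic and sampling operations, it generates $Z'$ from $Z$ and constructs an explicit prior whose factors involve at most $k$ features. It then outputs the Bayes decision for this prior given $Z'$.*

*For every head and every loss with values in $[0,1]$, its expected loss exceeds the true Bayes risk given $Z'$ by at most $C_\Delta m e^{-N/C_\Delta}$. The constant $C_\Delta$ depends only on $\Delta,k,q,b$ and the noise law.*

*Proof.* See supplementary materials.

In low-light classification, for example, $O(\log m)$ examples let the student match, to any fixed accuracy, a Bayes classifier that receives 1% fewer photons.

## 5. Message III: The features must be shown and must be readable

> **Message III**: Both conditions are needed.
> - Section 5.1: With labels alone, $\Omega(m)$ examples can be necessary (Theorem 5).
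> - Section 5.2: If the noise hides some features, almost $m$ examples can be necessary (Theorem 6).

### 5.1 Learning from labels alone

**Theorem 5.** *Let $m$ be odd, let $H$ be uniform on $\{\pm1\}^m$, and let $F$ be the majority function. Let $Z_j=\xi_j\zeta_jH_j$, with $\xi$ unknown and $\mathbb E\zeta_j=1/2$. Every student that knows $F$ but trains only on $N\le m/4$ pairs $(Z,Y)$ has excess risk at least $1/10$ for some $\xi$. The student of Theorem 1(b) has excess risk at most $C/N+Cme^{-N/C}$.*

*Proof.* See supplementary materials.

### 5.2 Features that the noise hides

**Theorem 6.** *Fix $\alpha\in[\log_2(3/2),1)$. For every $n=2^\ell\ge2$ and $\kappa\in[0,1]$, there is a family of known-noise problems with $3n-1$ binary features and $Y\in\{\pm1\}$ that has the following properties.*

- *Assumptions 1 and 2 hold with $k=4$ and $b=b(\alpha)$.*
- *Each feature is observed either exactly or multiplied by a random sign of mean $\kappa$.*
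- *Every problem in the family has $R^*(1/2)\le3/4$.*
- *Every student has $R_N\ge1-Nn^{-\alpha}-3\kappa^2n^\alpha$ on some problem in the family.*

*Proof.* See supplementary materials.

**Interpreting the theorem.** If $\kappa^2\le n^{-\alpha}/24$, the student needs $n^\alpha/8$ examples to match a Bayes predictor that loses half of its input. Taking $\kappa=0$ shows that Assumption 3 cannot be dropped. Taking $\kappa$ as large as allowed shows that the constant in Theorem 1 must grow at least like $B^2$.

This gives a nonlinear counterpart to the advice in [1] to use finely decomposed features. Suppose that a feature pools $g$ otherwise uniform input bits by parity, and that the noise multiplies each bit by a sign of mean $\lambda$. Then $\kappa=\lambda^g$, so the cost of pooling can be exponential in $g$.

## 6. Conclusion

When a teacher's features depend on one another locally and can be read through the noise, the student's sample complexity is determined by this local structure. A finite training set costs as much as erasing a $\Theta(1/N)$ fraction of the input, regardless of the number of features and of the layers above them. Whether gradient training on a suitably corrected feature loss achieves this rate remains open.

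---

# Supplementary Materials

## A. Proofs for Section 3

### A.1 Notations and conventions

**The field.** With known noise, put $X=H$ and $b_0=b$. With unknown noise, put $X_j=(H_j,Z_j)$ and $b_0=b^2$. In both cases, $X$ is a Markov random field on the given graph, with single-site conditional probabilities at least $b_0$. Write its alphabet as $\{0,\dots,Q-1\}$, and set $\beta=b_0^k$. By the chain rule, every pattern on at most $k$ sites has probability at least $\beta$ given the remaining sites. This holds for both $X$ and $H$.

**Factors.** A factor is a triple $e=(j,a,c)$. Here $j$ is a site, $a\ne0$ is a value, and $c$ is a pattern on the neighbors of $j$ that have smaller index. Let $\bar c$ extend $c$ by zeros to all neighbors of $j$. Let $T_e(x)\in\{0,1\}$ indicate that $x_j=a$ and that $x$ agrees with $c$. Define
$$r_e=\frac{\mathbb P(X_j=a\mid\bar c)}{\mathbb P(X_j=0\mid\bar c)}.$$
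Changing the all-zero vector into $x$ one coordinate at a time gives Brook's factorization
$$\mathbb P(X=x)\propto\prod_e r_e^{T_e(x)}. \tag{2}$$
The *block* $J_e$ consists of $j$ and its neighbors. There are at most $mQ^k$ factors. Each site lies in the blocks of at most $L=kQ^k$ factors.

**Training symbols.** Two blocks can meet or be adjacent only if their centers are within distance three. We can therefore color the factors greedily with $\chi=k^3Q^k$ colors, so that blocks of one color are disjoint and nonadjacent. From the first half of the training set, give each color its own $2n$ examples, where $n=\lfloor N/(4\chi)\rfloor$.

For a factor $e=(j,a,c)$, each example of its color yields a symbol:

- $+$, if the neighbors show $\bar c$ and $X_j=a$;
- $-$, if the neighbors show $\bar c$ and $X_j=0$;
- $0$, otherwise.

Call these $2n$ symbols $D_e$. Let $\mathcal B$ record, for each of these examples, the values of $X$ outside the blocks of its color. Given $\mathcal B$, all symbols are independent, by the Markov property. Each symbol in $D_e$ satisfies
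$$\mathbb P(+)=r_e\,\mathbb P(-),\qquad \mathbb P(+),\,\mathbb P(-)\ge\beta. \tag{3}$$

**Ideal counts.** Split $D_e$ into $n$ consecutive pairs, and pick one symbol from each pair by a fair coin. Let $A_+$ and $A_-$ count the picked symbols of each sign. With $X$ now denoting the test example, define
$$V_e=(u_e,v_e)=\big(A_++T_e(X),\ A_-+1-T_e(X)\big).$$

**Glimpses and erasures.** The *glimpse* $\Pi_e$ reveals the test values $(H_j,Z_j)_{j\in J_e}$ with probability $\rho$, and otherwise reveals nothing. For every $e$ and $j\in J_e$, an erasure coin fires with probability $\delta$. All these choices are independent. For a set $S$ of factors, $Z[S]$ is $Z$ with site $j$ erased whenever a coin $(e,j)$ with $e\in S$ fires.

**Kits.** A *kit* for $e$ contains the following objects for each $j\in J_e$:

- one draw $Z^\circ_{j,a}\sim W_j(\cdot\mid a)$ for every $a$;
- a random family of functions $\widehat\psi_j=(\widehat\psi_{j,a})_a$, whose expectation satisfies the identity in Assumption 3, and with $\sup_z\mathbb E\widehat\psi_{j,a}(z)^2\le B_1^2$.

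Here $B_1\ge1$ is a constant. These objects are mutually independent, and independent of the other kits and of everything above. With known noise, the student samples $Z^\circ$ itself and takes $\widehat\psi=\psi$.

**Two facts.** First, let $\mathcal G$ determine $H$. For any predictor $f$,
$$\mathbb E(f-Y)^2=\mathbb E\big(\mathbb E[f\mid\mathcal G]-Y\big)^2+\mathbb E\operatorname{Var}(f\mid\mathcal G). \tag{4}$$
Second, maximal correlation tensorizes [15]. That is, suppose that the pairs $(U_i,U_i')$ are independent, and that
$$\operatorname{Var}\mathbb E[\phi(U_i')\mid U_i]\le\lambda\operatorname{Var}\phi(U_i')$$
for all $i$ and $\phi$. Then the same inequality holds for the vectors $U$ and $U'$.

### A.2 Proof of Theorem 1

Take $\rho=C_1/n$ and $\delta=K\rho$, with $C_1$ and $K$ from Lemmas 2 and 3 below. If $C$ is large and $N\ge C$, then $\rho\le1/2$ and $L\delta\le\min(1/2,C/N)$. Let $\mathcal E$ be the set of all factors.

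1. **The ideal predictor.** By Lemma 1, $\mathbb E[Y\mid\mathcal B,(V_e)_e,Z[\mathcal E]]$ is a function of $(V_e)_e$ and $Z[\mathcal E]$ that involves no unknown parameter. Its risk is at most the Bayes risk given $Z[\mathcal E]$. In $Z[\mathcal E]$, sites are erased independently with probability at most $L\delta$. So this risk is at most $R^*(C/N)$.

2. **Removing the ideal counts.** Treat the factors one at a time. For factor $e$, condition on $\mathcal B$, the test pair $(H,Z)$, and all arguments of the current predictor except $V_e$. The symbols in $D_e$ remain independent and satisfy (3). Apply Lemma 2 with $t=T_e(X)$, and with $I$ the indicator of the glimpse. The value $t$ is needed only when $I=1$, and then $\Pi_e$ reveals it. Thus $V_e$ is replaced by $(D_e,\Pi_e)$. By (4), the risk does not increase.

3. **Removing the glimpses.** Apply Lemma 3 once for each factor. The final predictor uses only the training symbols, the kits, internal randomness and $Z[\emptyset]=Z$. This proves (a).

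4. **Unknown noise.** Clip the predictor to $[-\|F\|_\infty,\|F\|_\infty]$, which does not increase its risk. Build the kits by Lemma 4, and output zero if the construction fails. The loss is at most $4\|F\|_\infty^2$, so (b) follows. ∎

### A.3 Main lemmas

**Lemma 1 (the ideal posterior).** *Given $\mathcal B$ and $(V_e)_e$, the law of $X$ is proportional to*
$$\prod_e u_e^{T_e(x)}v_e^{1-T_e(x)},\qquad\text{where }0^0=1. \tag{5}$$
*The posterior after also observing $Z[\mathcal E]$ involves no unknown parameter.*

*Proof.* Given $\mathcal B$, the picked symbols are independent and satisfy (3). Given $A_++A_-$, the count $A_+$ is therefore binomial with odds $r_e$. Hence
$$\mathbb P\big(V_e=(u,v)\mid T_e=t\big)=\mathbb P(A_++A_-=u+v-1)\,\frac{(u+v-1)!}{u!\,v!}\,\frac{u^tv^{1-t}\,r_e^{u-t}}{(1+r_e)^{u+v-1}}. \tag{6}$$
The $V_e$ are independent given $(\mathcal B,X)$. Multiplying (2) by the likelihoods (6) cancels every $r_e^{T_e(x)}$ and leaves (5).

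With known noise, the likelihood of $Z[\mathcal E]$ is known. With unknown noise, observing $Z[\mathcal E]$ simply fixes the $Z$-components of some coordinates of $X$. ∎

Where the normalizing constant vanishes, we define the ideal predictor to be zero. All predictors below are then defined everywhere.

**Lemma 2 (replacing one count).** *Let $D$ consist of $2n$ independent symbols that satisfy (3) with ratio $r$. Put $V^t=(A_++t,\,A_-+1-t)$. Let $I$ be an independent Bernoulli$(\rho)$ variable.*

*There is $C_1=C_1(\beta)$ with the following property. If $C_1/n\le\rho\le1$, then every real function $f$ determines functions $c,\mu_0,\mu_1$ of $D$, not depending on the law of $D$, such that for each $t\in\{0,1\}$,*
$$\widehat f=c(D)+\frac I\rho\big(\mu_t(D)-c(D)\big)$$
*has the same mean as $f(V^t)$ and no larger variance.*

*Proof.* Let $p_t$ be the law of $V^t$ given $D$. Let $\mu_t(D)$ and $\sigma_t^2(D)$ be the mean and variance of $f$ under $p_t$. These quantities involve only the fair coins. Fix $t$, and write $\bar f=\mathbb Ef(V^t)$ and $\Sigma=\operatorname{Var}f(V^t)$.

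**Step 1: Reduction.** The mean of $\widehat f$ is correct for any choice of $c$. Also,
$$\operatorname{Var}\widehat f=\operatorname{Var}\mu_t+(\rho^{-1}-1)\,\mathbb E(\mu_t-c)^2 .$$
Consider a pair of independent symbols $(s,s')$. The conditional mean of a function $\phi$ of the picked symbol is $(\phi(s)+\phi(s'))/2$. Its variance is $(\operatorname{Var}\phi(s)+\operatorname{Var}\phi(s'))/4$, which is at most half the variance of $\phi$ at the picked symbol. Tensorization gives $\operatorname{Var}\mu_t\le\Sigma/2$. It therefore suffices to choose $c$ so that
$$\mathbb E(\mu_t-c)^2\le\frac{C_1}{2n}\Sigma. \tag{7}$$

**Step 2: The two laws are close.** Put $\varepsilon(D)=\sum(\sqrt{p_0}-\sqrt{p_1})^2$. Let $n_{+-},n_{+0},n_{-0}$ count the pairs of each mixed type. Given $D$, each mixed type contributes an independent fair binomial to the counts, and the other pairs contribute constants.

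The shift from $V^0$ to $V^1$ is $(1,-1)$. It can be absorbed by the first binomial, or by the other two together. By Lemma 5, data processing, and subadditivity of the squared Hellinger distance,
$$\varepsilon(D)\le\min\Big\{\frac2{n_{+-}+1},\ \frac2{n_{+0}+1}+\frac2{n_{-0}+1}\Big\}. \tag{8}$$

Let $\mathcal P$ record the coins and the picked symbols. Given $\mathcal P$, the unpicked symbols are independent, and each takes either sign with probability at least $\beta$. Let $M\sim\mathrm{Bin}(\lceil n/2\rceil,\beta)$. If at least half of the picked symbols are nonzero, then $n_{+-}$ stochastically dominates $M$. Otherwise, each of $n_{+0}$ and $n_{-0}$ does. We have
$$\mathbb E\frac1{M+1}\le\frac2{n\beta},\qquad \mathbb P(M\le6)\le64\,\mathbb E2^{-M}\le64e^{-\beta n/4}.$$

Call $D$ *bad* if $\varepsilon(D)>1/2$, and *good* otherwise. By (8), bad data have $n_{+-}\le2$ and $\min(n_{+0},n_{-0})\le6$. Hence, for every value of $\mathcal P$,
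$$\mathbb E[\varepsilon(D)\mid\mathcal P]\le\frac8{n\beta},\qquad \mathbb P(\text{bad}\mid\mathcal P)\le128e^{-\beta n/4}. \tag{9}$$

**Step 3: Good data.** Center $f$ at $(\mu_0+\mu_1)/2$. Cauchy–Schwarz gives
$$(\mu_1-\mu_0)^2\le\varepsilon(D)\big[2\sigma_0^2+2\sigma_1^2+(\mu_1-\mu_0)^2\big].$$
For good $D$, it follows that $(\mu_1-\mu_0)^2\le4\varepsilon(D)(\sigma_0^2+\sigma_1^2)$.

Set $c=\mu_0$ if $\sigma_0\le\sigma_1$, and $c=\mu_1$ otherwise. For either value of $t$,
$$(\mu_t-c)^2\le8\varepsilon(D)\sigma_t^2\le8\varepsilon(D)\,\mathbb E\big[(f(V^t)-\bar f)^2\mid D\big].$$
Since $V^t$ is determined by $\mathcal P$, (9) yields
$$\mathbb E\big[\mathbf 1_{\rm good}(\mu_t-c)^2\big]\le\frac{64}{n\beta}\Sigma.$$

**Step 4: Bad data.** Define
$$V^\circ=\begin{cases}V^0,&A_+\ge1,\\ V^1,&A_+=0,\ A_-\ge1,\\ (1,1),&A_+=A_-=0,\end{cases}$$
and set $c=\mathbb E[f(V^\circ)\mid D]$. Both coordinates of $V^\circ$ lie in $\{1,\dots,n\}$.

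Let $\pi_t$ be the unconditional law of $V^t$. At such points $(u,v)$, (6) gives $\pi_1=\pi_0\,u/(vr)$. Since $r\in[\beta,1/\beta]$, we have $\pi_0+\pi_1\le(2n/\beta)\pi_t$ there. Changing the first picked symbol from $0$ to $+$ shows that $\mathbb P(A_+=A_-=0)\le\pi_0(1,1)/\beta$. Consequently, the law of $V^\circ$ is at most $(4n/\beta^2)\pi_t$.

By Jensen's inequality and (9),
$$\mathbb E\big[\mathbf 1_{\rm bad}(\mu_t-c)^2\big]\le2\,\mathbb E\Big[\mathbf 1_{\rm bad}\big((f(V^t)-\bar f)^2+(f(V^\circ)-\bar f)^2\big)\Big]\le256\Big(1+\frac{4n}{\beta^2}\Big)e^{-\beta n/4}\,\Sigma .$$
Adding the bounds of Steps 3 and 4 proves (7). ∎

**Lemma 3 (removing one glimpse).** *Put $\Lambda=(2B_1^2)^k$ and $K=6q^k\Lambda/\beta$. Suppose that $\delta=K\rho$, $\rho\le1/2$ and $L\delta\le1/2$. Let $f$ be a predictor of finite risk that uses $(\Pi_{e'})_{e'\in S}$, $Z[S]$, and variables independent of the test example and of its glimpse and erasure coins.*

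*For any $e\in S$, a fresh kit for $e$ can be used to turn $f$ into a predictor of the same form for $S\setminus\{e\}$, with no larger risk. The transformation uses no unknown parameter.*

*Proof.* **Step 1: Conditioning.** Write $J=J_e$. Let $U$ and $U'$ be the restrictions of $Z[S\setminus\{e\}]$ and $Z[S]$ to $J$. Let $O$ collect all arguments of $f$ except $U'$ and $\Pi_e$. Let $J'\subseteq J$ be the set of sites that no glimpse in $O$ reveals.

Given $(O,H)$, the variables $Z_j$ with $j\in J'$ are independent with laws $W_j(\cdot\mid H_j)$, and the other $Z_j$ in $J$ are fixed. The conditional law of $(U,U',\Pi_e)$ thus depends only on $O$ and $h=H_{J'}$. Write $\mathbb E_h$ and $\operatorname{Var}_h$ for this law, including the fresh kit.

Once the glimpse indicators are fixed, $O$ is conditionally independent of $H_{J'}$ given the remaining features. Therefore
$$\mathbb P(H_{J'}=h\mid O)\ge\beta\quad\text{for every }h. \tag{10}$$
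Write $\langle\cdot\rangle$ for the average over this law.

Let $f_1$ and $f_0$ be the values of $f$ with and without the glimpse. Put $s_{i,h}^2=\operatorname{Var}_hf_i$ and $d_h=\mathbb E_h(f_1-f_0)$. Then
$$\mathbb E_hf=\mathbb E_hf_0+\rho d_h,\qquad \operatorname{Var}_hf=(1-\rho)s_{0,h}^2+\rho s_{1,h}^2+\rho(1-\rho)d_h^2. \tag{11}$$

**Step 2: The new predictor.** For every pattern $h$ on $J'$, simulate the block as follows. Use $(h_j,Z^\circ_{j,h_j})$ on $J'$, the revealed values on $J\setminus J'$, and fresh erasure coins. Let $\widehat d_h$ be the resulting value of $f_1-f_0$. Then
$$\mathbb E\widehat d_h=d_h,\qquad \mathbb E\widehat d_h^{\,2}\le d_h^2+2s_{0,h}^2+2s_{1,h}^2.$$

Let $\tau_j\le1/2$ be the probability that $U_j$ is erased. Define $\widehat\psi$ to be zero on an erasure, and put
$$\Psi_h=\prod_{j\in J'}\frac{\widehat\psi_{j,h_j}(U_j)}{1-\tau_j}.$$
Then $\mathbb E_{h'}\Psi_h=\mathbf 1\{h=h'\}$ and $\mathbb E_{h'}\Psi_h^2\le\Lambda$. The families $(\Psi_h)_h$ and $(\widehat d_h)_h$ are conditionally independent.

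Let $\bar f_0(U)$ be the average of $f_0$ over the erasure coins of $e$. The new predictor is
$$\widehat f=\bar f_0(U)+\rho\sum_h\widehat d_h\Psi_h.$$
By (11), $\mathbb E_h\widehat f=\mathbb E_hf$ for every $h$.

**Step 3: Variance.** The variable $U_j'$ equals $U_j$ with probability $1-\delta$ and is otherwise erased. So, for any $\phi$,
$$\operatorname{Var}_h\mathbb E[\phi(U'_j)\mid U_j]=(1-\delta)^2\operatorname{Var}_h\phi(U_j)\le(1-\delta)\operatorname{Var}_h\phi(U'_j).$$
Tensorization gives $\operatorname{Var}_h\bar f_0\le(1-\delta)s_{0,h}^2$. By Cauchy–Schwarz and (10), for every $h'$,
$$\mathbb E_{h'}\Big(\sum_h\widehat d_h\Psi_h\Big)^2\le\frac{q^k\Lambda}\beta\,\langle d^2+2s_0^2+2s_1^2\rangle .$$

Now use $\operatorname{Var}(x+y)\le(1+\delta/2)\operatorname{Var}x+(3/\delta)\operatorname{Var}y$ and $\delta=K\rho$. We obtain
$$\langle\operatorname{Var}\widehat f\,\rangle\le\Big(1-\frac\delta2\Big)\langle s_0^2\rangle+\frac\rho2\langle d^2+2s_0^2+2s_1^2\rangle .$$
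Since $\delta\ge4\rho$ and $\rho\le1/2$, (11) shows that this is at most $\langle\operatorname{Var}f\rangle$. Apply (4) with $\mathcal G=(O,H)$. ∎

**Lemma 4 (kits from data).** *With unknown noise, the student can use the second half of the training set to construct objects that agree with valid kits, under a coupling, except with probability $Cme^{-N/C}$. The constant $B_1$ depends only on $q,q',B$.*

*Proof.* We use a randomized series, as in [16]. First suppose that we have unlimited independent draws from each row of the $q\times q'$ matrix $W=W_j$.

Assumption 3 gives a right inverse of $W$ with squared operator norm at most $qq'B^2$. Hence $G=\mathrm{Id}-WW^{\mathsf T}/q$ has norm at most $1-2\nu$, where $\nu=1/(2q^2q'B^2)$. The matrix $q^{-1}W^{\mathsf T}\sum_{l\ge0}G^l$ is a right inverse of $W$.

Let $\widehat W$ and $\widehat W'$ be independent empirical matrices, each using $n_0$ draws per row. Then $\widehat G=\mathrm{Id}-\widehat W\widehat W'^{\mathsf T}/q$ has mean $G$. For a sufficiently large constant $n_0$, we have $\mathbb E\|\widehat G\|^2\le(1-\nu)^2$.

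Draw $l\ge0$ with probability $\nu(1-\nu)^l$. Using independent copies of these matrices, set
$$\widehat\psi=\frac{\widehat W^{\mathsf T}\widehat G_1\cdots\widehat G_l}{q\,\nu(1-\nu)^l}.$$
Its mean is the right inverse above. Since $\|\widehat W\|^2\le q$, we have $\mathbb E\|\widehat\psi\|^2\le1/(q\nu^2)$. So we may take $B_1=1/\nu$.

Each site belongs to at most $L$ kits, and each kit uses $n_0(2l+1)+1$ draws per row. The total demand on a row thus exceeds $bN/8$ with probability at most $Ce^{-N/C}$.

Given the features in the second half of the training set, its noisy coordinates are independent draws from the corresponding rows. We may regard them as initial segments of independent infinite sequences. By Chernoff's bound, a given segment is shorter than $bN/8$ with probability at most $Ce^{-N/C}$. A union bound over the $mq$ rows completes the proof. ∎

### A.4 Auxiliary lemmas

**Lemma 5 (shifting a binomial).** *Let $M\sim\mathrm{Bin}(l,1/2)$. Let $w_i$ be the probabilities of $\mathrm{Bin}(l+1,1/2)$, and put $s_i=2i/(l+1)-1$. For $t\in\{0,1\}$,*
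$$\mathbb P(M+t=i)=w_i\big(1+(2t-1)s_i\big). \tag{12}$$
*The two laws $p_0,p_1$ satisfy $\sum(\sqrt{p_0}-\sqrt{p_1})^2\le2/(l+1)$.*

*Proof.* Identity (12) follows from $\binom l{i-1}=\binom{l+1}i\frac i{l+1}$ and symmetry. The sum is at most
$$\sum\frac{(p_1-p_0)^2}{p_1+p_0}=2\sum_iw_is_i^2=\frac2{l+1}.\qquad∎$$

**Lemma 6 (information on trees; see [17]).** *Give the root of a finite tree a uniform sign $\sigma$. Let each child equal its parent times an independent random sign. For any set $A$ of leaves,*
$$\mathbb E\big(\mathbb E[\sigma\mid\sigma_A]\big)^2\le\sum_{v\in A}(\mathbb E\,\sigma\sigma_v)^2.$$

*Proof.* Passing through an edge multiplies the posterior mean by the mean of that edge's sign. By induction, it remains to prove that the left side is subadditive when two branches are merged.

Let $x,y$ be the posterior means given the two branches separately. Each has a symmetric law. Their joint density with respect to the product law is $1+xy$, and the combined posterior mean is $(x+y)/(1+xy)$. Given $|x|$ and $|y|$, its second moment is
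$$\frac12\Big[\frac{(x+y)^2}{1+xy}+\frac{(x-y)^2}{1-xy}\Big]=\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le x^2+y^2.$$
When $|xy|=1$, the second moment is one and the bound also holds. ∎

### A.5 Proof of Corollary 1

**(a)** Let $F=\sum_SF_S$ be the orthogonal decomposition of $F$ on the product space [18, Chapter 8]. The functions $\mathbb E[F_S\mid Z]$ form the corresponding decomposition of $\mathbb E[F\mid Z]$. Their squared norms are $\lambda_S\|F_S\|^2$, where $\lambda_S\le\eta^{|S|}$. The component $S$ survives erasure exactly when no site of $S$ is erased. Therefore
$$R^*(\Delta)=\sum_S\big(1-(1-\Delta)^{|S|}\lambda_S\big)\|F_S\|^2.$$
Using $1-(1-\Delta)^s\le s\Delta$ and $s\eta^s\le\eta(1-\eta^s)/(1-\eta)$, we get
$$R^*(\Delta)\le\Big(1+\frac{\eta\Delta}{1-\eta}\Big)R^*(0). \tag{13}$$

**(b)** By continuity, Assumption 3 holds with a single $B$ for all $s\in[s_0,s_1]$.

We first recall the Poincaré inequality for a mixture of Gaussians with variance $s$ and means in $[0,1]$; compare [19]. The $\chi^2$ divergence between two components is at most $e^{1/s}-1$. By Cauchy–Schwarz, the between-component variance of a function $\phi$ is at most $(e^{1/s}-1)/2$ times its mean within-component variance. The Gaussian Poincaré inequality then gives
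$$\operatorname{Var}\phi\le C_P\,\mathbb E\phi'^2,\qquad C_P=se^{1/s}.$$

Put $\tau^2=C_P\Delta/(1-\Delta)$. Start with the Bayes predictor at noise variance $s+\tau^2$, and replace its coordinates one at a time by those of $Z^\Delta$.

Fix the other observations $O$. Write the predictor as $f(Z_j+\tau G)$, with $G$ standard normal, and let $\phi(z)=\mathbb Ef(z+\tau G)$. Integration by parts gives $\operatorname{Cov}(f,G\mid Z_j)=\tau\phi'(Z_j)$. Hence, conditionally on $O$,
$$\operatorname{Var}f\ge\operatorname{Var}\phi+\tau^2\mathbb E\phi'^2\ge\frac{\operatorname{Var}\phi}{1-\Delta}.$$

With $c=\mathbb E[f\mid O]$, replace $f$ by
$$c+\mathbf 1\{j\text{ is not erased}\}\,\frac{\phi(Z_j)-c}{1-\Delta}.$$
This preserves the conditional mean given $(H,O)$ and does not increase the second moment. So it does not increase the risk.

It follows that $R^*(\Delta)\le R_{\rm Bayes}(s+\tau^2)$. Taking $\Delta=C/N$ proves the first claim. The integral bound follows because $R_{\rm Bayes}$ is nondecreasing and lies in $[0,\operatorname{Var}Y]$.

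**(c)** The square root of each risk is an $L^2$ distance, to a predictor or to a subspace. Each changes by at most $\sqrt{E_t}$ when $F(H)$ is replaced by $Y$. ∎

### A.6 Proof of Theorem 2

Draw $\xi$ uniformly. The training data depend on $\xi_j$ only through $N$ independent signs $U_jH_j$ of mean $\xi_j\gamma$. Thus the posterior of $\xi$ is a product law, and its coordinate means $\bar\xi_j$ are independent. Lemma 6 gives
$$\mathbb E\bar\xi_j^2\le N\gamma^2. \tag{14}$$

Given the training data, the test variable $U_j$ equals $H_j$ times an independent sign of mean $\gamma\bar\xi_j$. Every student's average risk is therefore at least the Bayes risk given the observations $(Z_j,\bar\xi_j,U_j)_j$. These observations are independent across $j$ given $H$.

We first compare single sites. Give $H_j$ any prior in $[b,1-b]$, and let $v=\operatorname{Var}(H_j\mid Z_j)$. If $p$ is the prior and $w_\pm$ are the two channel densities, then
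$$\mathbb Ev=\int\frac{4p(1-p)w_+w_-}{pw_++(1-p)w_-}\ge2b\int\min(w_+,w_-)\ge2b\omega.$$
Observing $H_j$ times a sign of mean $\theta$ reduces the posterior variance, on average, by $\theta^2v^2/(1-\theta^2(1-v))$.

By (14), the student's mean squared error for $H_j$ is thus at least $\mathbb Ev-\gamma^2\mathbb Ev^2/12$. For the Bayes predictor that knows $\xi$ and suffers erasures at rate $\Delta$, the error is at most $\mathbb Ev-\gamma^2\mathbb Ev^2+2\Delta$. Since $\mathbb Ev^2\ge4b^2\omega^2$, the second error is no larger than the first when $\Delta=b^2\omega^2\gamma^2$.

Now exchange the two kinds of observation one site at a time. Let $O$ be the observations at the other sites. Then $\mathbb P(H_j=1\mid O)\in[b,1-b]$, and we can write $\mathbb E[Y\mid O,H_j]=a_0(O)+a_1(O)H_j$. For either observation $O_j$ at site $j$, the Bayes risk is
$$\mathbb E\operatorname{Var}(Y\mid O,H_j)+\mathbb E\big[a_1(O)^2\operatorname{Var}(H_j\mid O,O_j)\big].$$
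The single-site comparison applies at each exchange. So the student's average risk is at least $R^*(\Delta)$, and the bound holds for some $\xi$. ∎

## B. Proofs for Section 4

### B.1 Proof of Theorem 3

Let $\widehat\theta_j$ be the empirical frequency. If $Z_j=1$, the channel forces $H_j=1$. If $Z_j=0$, the fitted posterior mean is $\phi(\widehat\theta_j)$, where $\phi(u)=u/(2-u)$. The true posterior mean is $\phi(1/2)$.

Since $\phi''\ge1/2$ on $[0,1]$,
$$\mathbb E\phi(\widehat\theta_j)-\phi(1/2)\ge\tfrac14\operatorname{Var}\widehat\theta_j=\frac1{16N}.$$
As $\mathbb P(Z_j=0)=3/4$, the difference $\widehat Y-\mathbb E[Y\mid Z]$ has mean at least $3\sqrt m/(64N)$. The excess risk is its second moment, which is at least $9m/(4096N^2)\ge m/(500N^2)$. ∎

### B.2 Proof of Theorem 4

**Splitting the input.** Split each $Z_j$ into $Z'_j$ and $L$ further observations, each at exposure $\Delta/L$, all independent given $H_j$. The student can do this because the law of the pieces given $Z_j$ does not depend on $H_j$. In the Poisson case $Z_j$ is their sum, and in the Gaussian case it is their precision-weighted mean; compare [20].

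Gaussian or Poisson laws with distinct means are linearly independent. So the small pieces satisfy Assumption 3 with some constant $B_\Delta\ge1$. Give each factor its own piece at each site of its block. Multiplying the appropriate functions $\psi$ gives an estimate $\widehat T_e$ with
$$\mathbb E[\widehat T_e\mid H]=T_e(H),\qquad|2\widehat T_e-1|\le\Gamma:=2B_\Delta^k+1.$$
Given $H$, these estimates are independent of each other and of $Z'$.

**Simulating the counts.** Let $l$ be the number of pairs of type $\{+,-\}$ in $D_e$. These pairs and the test example together contribute $(i,\,l+1-i)$ to $V_e$, where $i$ has the law (12) with $t=T_e(H)$.

The student picks from the other pairs as before, and draws $i$ with probability
$$w_i\Big(1+\operatorname{clip}_{[-1,1]}\big((2\widehat T_e-1)s_i\big)\Big).$$
These probabilities sum to one by symmetry. After averaging over $\widehat T_e$, they agree with (12) whenever $|s_i|\le1/\Gamma$. By Hoeffding's inequality, the total variation error is at most $2e^{-l/(2\Gamma^2)}$.

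By (3), $l$ stochastically dominates $\mathrm{Bin}(n,2\beta^2)$ given $\mathcal B$. So the expected error is at most $C_\Delta e^{-N/C_\Delta}$.

**Conclusion.** Given $(\mathcal B,H,Z')$, the simulated counts are independent across factors. We can therefore couple all of them with the ideal counts, except with probability $C_\Delta me^{-N/C_\Delta}$.

The student uses the prior (5) with the simulated counts, and decides arbitrarily if the posterior is undefined. With the ideal counts, Lemma 1 shows that this is the exact Bayes decision given $(\mathcal B,(V_e)_e,Z')$. Its expected loss is then at most the Bayes risk given $Z'$. Since the loss is at most one, the theorem follows. ∎

## C. Proofs for Section 5

### C.1 Proof of Theorem 5

Draw $\xi$ uniformly. The inputs $Z$ are uniform and independent of $\xi$, and each label is one bit. So the mutual information between $\xi$ and the training data is at most $N\ln2$. Let $\bar\xi_j$ be the posterior means. Independence of the $\xi_j$ and Pinsker's inequality give
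$$\sum_j\mathbb E\bar\xi_j^2\le2N\ln2.$$

The coefficient of $z_j$ in the Fourier expansion of the Bayes predictor is $\xi_j\widehat F(j)/2$. For majority, $\widehat F(j)^2\ge2/(\pi m)$ [18]. By Bessel's inequality, every student's average excess risk is at least
$$\sum_j\frac{\widehat F(j)^2}4\big(1-\mathbb E\bar\xi_j^2\big)\ge\frac1{2\pi}\Big(1-\frac{2N\ln2}m\Big)\ge\frac1{10}.$$

For the upper bound, our assumptions hold with $k=1$, $q=q'=2$, $b=1/4$ and $B=3/2$. Combine Theorem 1(b) with (13), using $\eta=1/4$. ∎

### C.2 Proof of Theorem 6

**The family.** Define $\lambda\in(0,1)$ by $2\lambda^2=2^\alpha\ge3/2$. Take a binary tree of depth $\ell$, with a uniform sign $Y$ at the root. Each child equals its parent times an independent sign of mean $\lambda$. Every tree feature is observed multiplied by an independent sign of mean $\kappa$.

To each leaf $v$, attach a feature $U_v$ as in (1), observed exactly, with $\gamma^2=n^{-\alpha}$. Thus $\gamma\lambda^\ell=n^{-1/2}$. The degrees are at most three, and all edge correlations are at most $\lambda$ in absolute value. Hence Assumption 1 holds with $k=4$ and $b=b(\alpha)$.

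**The Bayes predictor.** With erasure rate $1/2$, let $S$ be the sum of $\xi_vU_v$ over the unerased leaves. Then $\mathbb E[SY]=\sqrt n/2$, and
$$\mathbb ES^2=\frac n2+\frac{\gamma^2n}4\sum_{i=1}^\ell2^{i-1}\lambda^{2i}\le\frac n2+\frac{3n}8\le n.$$
The best multiple of $S$ has risk $1-\mathbb E[SY]^2/\mathbb ES^2\le3/4$.

**The student.** Draw $\xi$ uniformly. Given the training data, the test example is again a tree model, with correlation $\gamma\bar\xi_v$ on the edge to $U_v$. Regard each noisy observation of a tree feature as an additional leaf. By Lemma 6 and (14), the expected squared posterior mean of $Y$ is at most
$$n\lambda^{2\ell}\gamma^2\cdot N\gamma^2+\kappa^2\sum_{i=0}^\ell(2\lambda^2)^i\le Nn^{-\alpha}+3\kappa^2n^\alpha .$$
Every student's average risk is at least one minus this quantity, so the bound holds for some $\xi$. ∎
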